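# Gaussian Mixture Models in Hilbert Spaces: Estimating Arbitrary Statistics of the Components without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures are fitted to functional data in order to describe latent populations. In infinite dimensions, however, a fitted component can be singular with respect to the true one, so accurate parameters need not give accurate probabilities. We prove that these probabilities can nevertheless be estimated. For any finite family $\mathcal F$ of measurable functions with values in $[0,1]$, their expectations under all $K$ components can be recovered from $n$ unlabeled observations with Wasserstein error $C(\log(2|\mathcal F|)/n)^c$, where $C,c>0$ depend only on $K$. There is no assumption on the dimension, weights, means, covariance operators or separation, nor on the regularity of the functions. For balanced or MMD-separated mixtures, this gives label-free estimates of the confusion matrices of arbitrary classifiers, and clustering guarantees at every level of overlap.

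## 1 Introduction

A mixture model is usually fitted to answer questions about its components. One may ask how often a glucose curve from each latent population leaves a target range, or how often a given rule assigns it to the wrong cluster. Each answer is the expectation of a bounded function under one component. With labels, a sample average estimates it at a rate that does not depend on the dimension.

Without labels, the usual approach is to estimate the parameters first. López-Montero, Álvarez-López and Matabuena [1] do this on Hilbert spaces by minimizing the Maximum Mean Discrepancy (MMD). They leave consistency and identifiability open, and note that fits obtained with different kernels must be compared through an external criterion, such as agreement with true labels.

Even consistent parameters would not answer the questions above. If $\mathcal K$ has infinite rank, then $\mathcal N(0,\mathcal K)$ and $\mathcal N(0,(1+\varepsilon)\mathcal K)$ are mutually singular for every $\varepsilon>0$ [2]. In $\mathbb R^d$, learning one Gaussian in total variation already takes order $d^2$ observations [3]. We show that the component expectations can be estimated without learning the components.

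**Model and objective.** Fix $K\ge2$ and a separable real Hilbert space $\mathcal X$. A label $Z$ equals $k$ with probability $\pi_k$, and given $Z=k$ the observation $X$ has law $\nu_k=\mathcal N(m_k,\mathcal K_k)$. We see independent draws $X_1,\dots,X_n$ from
$$
Q_\theta=\sum_{k=1}^K\pi_k\nu_k,\qquad \theta=(\pi_k,m_k,\mathcal K_k)_{k=1}^K .
$$
All parameters are unknown. Weights may vanish, components may coincide, and covariance operators may be degenerate.

Given a finite family $\mathcal F$ of Borel functions $f:\mathcal X\to[0,1]$, the target is
$$
G_\theta^{\mathcal F}=\sum_{k=1}^K\pi_k\,\delta_{(\nu_kf)_{f\in\mathcal F}},\qquad \nu_kf=\int f\,d\nu_k. \tag{1}
$$
This measure records the table of component expectations without naming its rows. We measure the error by the Wasserstein distance $W_1$ associated with the maximum norm on $[0,1]^{\mathcal F}$.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta^{K-1}$ for the simplex, $|\cdot|$ for Euclidean norms, and $Q=Q_\theta$. A *quadratic polynomial* is a polynomial of degree at most two in finitely many continuous linear functionals. We put $\psi^{\otimes3}(x_1,x_2,x_3)=\psi(x_1)\psi(x_2)\psi(x_3)$. A matrix $T$ is *stochastic* if $T_{lk}\ge0$ and $\sum_lT_{lk}=1$. Positive constants $C,c$ may change between occurrences. They depend only on $K$, and in Proposition 3 also on $D$.

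### 1.1 Contributions and paper organization

- **Dimension-free estimation of component statistics.** Theorem 4 estimates (1) to accuracy $\delta$ from $C\delta^{-C}\log(2|\mathcal F|)$ observations, uniformly over all $K$-component Gaussian mixtures on all separable Hilbert spaces. It also tolerates adversarial contamination.

- **A density-free identification principle.** A triple from one Gaussian keeps its law when reflected through its centroid. We prove a dimension-free stability theorem for this symmetry and use it to identify latent labels (Section 2).

- **Evaluation and learning with overlapping components.** For balanced or separated mixtures, the risks of exponentially many predictors can be estimated without labels. Any supervised learner can then be matched within $\delta$, with its sample size multiplied by a factor polynomial in $1/\delta$ (Section 4). The Bayes error need not be small.

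The proofs are collected in the appendix.

### Related work

*Parameter estimation.* Polynomial learnability of Gaussian mixtures was established in [4]. Optimal rates for location mixtures are given in [5, 6, 7], and recent preprints treat unknown covariances [8, 9]. These results concern Euclidean parameters, which do not control $\nu_kf$ uniformly in the dimension.

*Robust identifiability.* The closest results are those of Bakshi et al. [10, Theorem 9.1] and Liu and Moitra [11]. They show that mixtures close in total variation have close components, with dimension-free polynomial bounds. To use this for estimation one first needs a total variation estimate of $Q$. Theorem 4 needs no such estimate, and it implies this form of identifiability.

*Risk estimation without labels.* Balasubramanian, Donmez and Lebanon [12] treat linear scores, whose laws are univariate Gaussian mixtures. Other approaches assume several conditionally independent classifiers or views [13, 14]. Here the law of $f(X)$ has no parametric form, and a single function is allowed. We know of no earlier dimension-free guarantee for general measurable $f$, even when $K=2$.

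*Clustering.* Asymptotically perfect clustering of functional data is studied in [15, 16]. Optimal error exponents with unknown covariance matrices are obtained in [17, 18] when the separation diverges. Our guarantees concern excess risk at arbitrary overlap.

*Sources of the techniques.* Characterizations of Gaussian laws by symmetries of independent copies go back to Kac and Heyde [19, 20]. Rotations of tensor powers are also used to test Gaussianity of quantum states [21]. Our entropy argument adapts the pinning, or correlation rounding, method [22, 23]. Elimination of exponentials by differential operators is used for mixtures in [11]. Running a learner on all labelings of a sample follows [24].

## 2 Estimation by reflection

### 2.1 Stability of the reflection symmetry

For a triple with centroid $\bar x$, define
$$
\mathsf R(x_1,x_2,x_3)=(2\bar x-x_1,\;2\bar x-x_2,\;2\bar x-x_3).
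$$
Its matrix $\frac23\mathbf 1\mathbf 1^\top-\mathbf I$ is symmetric and orthogonal, and fixes $\mathbf 1$. Hence $\mathsf R$ preserves $\nu^{\otimes3}$ for every Gaussian $\nu$. It also preserves $(e^q)^{\otimes3}$ for every quadratic polynomial $q$. The following is a quantitative converse.

**Proposition 1 (Stability).** *Let $\nu$ be Gaussian and let $\psi\in L^2(\nu)$ be nonnegative and nonzero. Then*
$$
\inf_q\|\psi-e^q\|_{L^2(\nu)}\le \frac{8\|\psi\|_{L^2(\nu)}}{\|\psi\|_{L^1(\nu)}^3}\,\big\|\psi^{\otimes3}-\psi^{\otimes3}\circ\mathsf R\big\|_{L^2(\nu^{\otimes3})},
$$
*where $q$ ranges over quadratic polynomials.*

### 2.2 Identification of soft labels

A *soft labeling* is a Borel map $g:\mathcal X\to\Delta^{K-1}$ with positive coordinates. Given two of them, write $h=(g,g')\in[0,1]^{2K}$ and
$$
\phi_{jk}=\frac{h_j^{\otimes3}}{h_j^{\otimes3}+h_k^{\otimes3}},\qquad j\in[2K],\ k\in[K].
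$$

**Proposition 2 (Identification).** *Let $\eta>0$. Suppose that, for all $j\in[2K]$, $k\in[K]$ and all 1-Lipschitz $\Psi:[0,1]^{2K}\to[0,1]$,*
$$
\big|\pi_k\nu_k(\Psi\circ h)-Q(g_k\,\Psi\circ h)\big|\le\eta, \tag{2}
$$
$$
\pi_k^3\int|\phi_{jk}-\phi_{jk}\circ\mathsf R|\,d\nu_k^{\otimes3}\le\eta. \tag{3}
$$
*Then there is a stochastic matrix $T$ such that*
$$
\sum_{l=1}^K Q\Big|g'_l-\sum_{k=1}^KT_{lk}g_k\Big|\le C\eta^c. \tag{4}
$$

Condition (2) says that $g$ is calibrated for the true label. It does not require $g$ to approximate the true responsibilities, which may be impossible to learn. Condition (3) says that the ratios $h_j/g_k$ nearly satisfy the reflection symmetry under $\nu_k$. The conclusion is that $g'$ arises from $g$ by a random relabeling that ignores the observation.

### 2.3 A universal labeling rule

Let $f:\mathcal X\to[0,1]^D$, and write $G_\theta^f$ for (1) with the coordinates of $f$ as the family. For $v=(v_k)_{k\in[K]}$ with $v_k=p_k(1,u_k)$, $p\in\Delta^{K-1}$ and $u_k\in[0,1]^D$, put
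$$
G(v)=\sum_kp_k\delta_{u_k},\qquad V(v)=\sum_kp_k|u_k|^2 .
$$
A labeling $z\in[K]^t$ of the first $t$ observations defines
$$
\hat v_k(z)=\frac1t\sum_{i=1}^t\mathbf 1\{z_i=k\}\,(1,f(X_i)).
$$
Thus $G(\hat v(z))$ is the estimator one would use if $z$ were the true labels.

**Proposition 3 (Universal labeling).** *For every $D\ge1$ and $n\ge3$ there is a randomized rule, depending only on $(K,D,n)$, with the following property. It reads the values of $f$ at finitely many affine combinations of $X_1,\dots,X_n$ and returns $t\le n$ and $Z'\in[K]^t$. For every $\mathcal X$, every $\theta$ and every Borel $f:\mathcal X\to[0,1]^D$,*
$$
\mathbb E\,W_1\big(G(\hat v(Z')),G_\theta^f\big)\le Cn^{-c}.
$$

The proof first fixes a prior and draws $Z'$ from the posterior law of the labels. An entropy argument shows that the predictive label probabilities based on the true and the sampled labels satisfy (2) and (3). By Proposition 2, the sampled labels can only merge components or split them at random. Merging components with different values of $\nu_kf$ lowers $V$, whereas posterior sampling preserves its expectation. A minimax argument then removes the prior.

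Propositions 1–3 are proved in Appendices B.1–B.3.

## 3 Estimation theory

We allow an adversary to inspect the sample and replace up to $\varepsilon n$ observations. The bound $\varepsilon\ge0$ is known, and $\varepsilon=0$ is the uncontaminated case.

**Theorem 4 (Dimension-free estimation of component statistics).** *For every $K$ there are $C,c>0$ such that the following holds. Let $\mathcal X$ be any separable Hilbert space, $\mathcal F$ any nonempty finite family of Borel functions $\mathcal X\to[0,1]$, and $\beta\in(0,1/2]$. There is a randomized estimator $\hat G=\sum_{k=1}^K\hat\pi_k\delta_{\hat u_k}$, based on $n$ unlabeled observations, such that for every $\theta$, with probability at least $1-\beta$,*
$$
W_1\big(\hat G,G_\theta^{\mathcal F}\big)\le C\left(\varepsilon+\frac{\log(|\mathcal F|/\beta)}{n}\right)^{c}. \tag{5}
$$
*If the weights are known to equal $1/K$, one may take $\hat\pi_k=1/K$.*

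The exponent must depend on $K$. For $\nu=\mathcal N(m,1)$ and $f=\mathbf 1_{(0,\infty)}$, the map $m\mapsto\nu f$ is bi-Lipschitz on $[-1,1]$. The lower bound $n^{-1/(4K-2)}$ for location mixtures [5, 6] therefore forces $c\le1/(4K-2)$.

The linear dependence of the sample size on $\log|\mathcal F|$ is also necessary. For $\mathcal N(m,\mathbf I_d)$ with $m\in[-1,1]^d$ and the $d$ coordinate half-spaces, the task is to estimate a normal mean in maximum norm. This takes order $\log d$ observations.

Theorem 4 contains the robust identifiability result mentioned above. Given two mixtures, let $\mathcal F$ contain an indicator attaining $\mathrm{TV}(\nu_k,\nu'_l)$ for each pair $(k,l)$. Take $\varepsilon=0$, $\beta=1/4$ and any $n\le1/(4\,\mathrm{TV}(Q,Q'))$. The two success events in (5) then intersect. Hence the components can be coupled with mean total variation distance at most $C\,\mathrm{TV}(Q,Q')^c$.

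The next statement turns (5) into a bound for individual components.

**Corollary 5 (One relabeling for all statistics).** *Let $\varrho$ denote the right side of (5). With probability at least $1-\beta$ there is a permutation $\sigma$ of $[K]$ such that*
$$
\sum_{k=1}^K\max_{f\in\mathcal F}\big|\hat\pi_{\sigma(k)}\hat u_{\sigma(k)}(f)-\pi_k\nu_kf\big|\le A\varrho
$$
*in each of the following cases:*

1. *The weights are known to equal $1/K$, and $A=1$.*
2. *For some $\alpha,\tau\in(0,1]$, all weights are at least $\alpha$ and $\max_{f\in\mathcal F}|\nu_kf-\nu_lf|\ge\tau$ for $k\ne l$. Here $A=5/(\alpha\tau)$.*

Both results are proved in Appendix B.4.

## 4 Applications to clustering

### 4.1 Comparing fitted models

Consider classifiers $\chi_1,\dots,\chi_J:\mathcal X\to[K]$ built on an independent sample. They may, for example, be the fits of [1] for different kernels, bandwidths and projection dimensions. Let $\mathcal F$ contain the indicators $\mathbf 1\{\chi_j=l\}$.

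In either case of Corollary 5, we obtain all the confusion matrices $\big(\mathbb P(\chi_j(X)=l,\ Z=k)\big)_{l,k}$, up to one common permutation of the true labels. For fixed accuracy this takes $O(\log(2J))$ unlabeled observations. The candidates can therefore be ranked by their true clustering error.

### 4.2 Learning at every level of overlap

Let $\mathcal Y$ be a measurable space and $\ell:\mathcal Y\times[K]\to[0,1]$ a measurable loss. The risk of a predictor $\chi:\mathcal X\to\mathcal Y$, up to the names of the components, is
$$
R_\theta(\chi)=\min_\sigma\mathbb E\,\ell(\chi(X),\sigma(Z)).
$$
A *supervised learner* is a jointly measurable procedure that maps $n$ labeled observations to a predictor $\chi_n$.

**Theorem 6 (Learning without labels).** *Let $\delta\in(0,1)$. For every supervised learner there is a procedure that uses $N$ unlabeled observations and returns $\hat\chi$ with*
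$$
\mathbb E R_\theta(\hat\chi)\le\mathbb E R_\theta(\chi_n)+\delta
$$
*in each of the following settings:*

1. *For all $\theta$ with equal weights, with $N\le Cn\,\delta^{-C}$.*
2. *For all $\theta$ with weights at least $\alpha$ and $\mathrm{MMD}_\kappa(\nu_k,\nu_l)\ge\tau$ for $k\ne l$, with $N\le Cn\,(\alpha\tau\delta)^{-C}$. Here $\alpha,\tau\in(0,1]$ are given, and $\kappa$ is a given continuous positive-definite kernel with values in $[0,1]$.*

For example, take two equally weighted Gaussians and a class of binary classifiers of VC dimension $d\ge1$, with the usual measurability. Empirical risk minimization comes within $\delta$ of the best classifier using $O(d/\delta^2)$ labeled observations. Hence $Cd\,\delta^{-C}$ unlabeled observations suffice.

In particular, with a common unknown nonsingular covariance in $\mathbb R^d$, the Bayes error can be approached with a sample size linear in $d$, at any separation and any condition number. If the discriminant has $s$ nonzero coordinates, $d$ can be replaced by $s\log(ed/s)$.

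The theorem also applies to the responsibilities $\gamma_k=d(\pi_k\nu_k)/dQ$, whose projections are studied in [1] at known parameters.

**Corollary 7 (Consistent responsibilities).** *There are estimators $\hat\gamma:\mathcal X\to\Delta^{K-1}$, based on $N$ unlabeled observations, such that for every mixture with positive weights and distinct components,*
$$
\mathbb E\min_\sigma\sum_k\|\hat\gamma_{\sigma(k)}-\gamma_k\|_{L^2(Q)}^2\longrightarrow0\qquad(N\to\infty).
$$

Theorem 6 and Corollary 7 are proved in Appendix B.5.

## 5 Final remarks

Any prescribed bounded statistic of the components of a Gaussian mixture can be estimated with a sample size independent of the dimension. This holds even when the components cannot be learned in total variation and individual observations cannot be clustered accurately.

The results concern sample complexity. The labeling rule comes from a minimax argument, and we give no bound on its running time or on its number of evaluations of $f$. The proof also does not compute $c$. Finding the optimal exponent, and deciding whether separated mixtures admit the rate $\sqrt{\log(2|\mathcal F|)/n}$, are left open.

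---

**Appendix organization.** Appendix A states the Gaussian facts we use and fixes an asymptotic vocabulary. Appendix B gives the proofs in the order of the statements.

## A Background

### A.1 Gaussian polynomials

Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $a\mathbf I$. If $u=\sum_ju_j$ is the decomposition of a square-integrable function by Hermite degree, then Mehler's formula [2] gives
$$
\mathbb E[u(\xi)u(\xi')]=\sum_ja^j\|u_j\|_2^2. \tag{6}
$$

The Carbery–Wright inequality [25, Theorem 8] gives an absolute constant $C$ such that, for every Gaussian $\nu$, every quadratic polynomial $q$ with $\|q\|_{L^2(\nu)}>0$, and every $a>0$,
$$
\nu\big(|q|\le a\|q\|_{L^2(\nu)}\big)\le C\sqrt a. \tag{7}
$$

### A.2 Orders of magnitude

In Appendix B.2 all objects depend on a suppressed index, along which $\eta\to0$. A sequence of numbers $a$ is

- *negligible* if, for some $c>0$, eventually $|a|\le\eta^c$;
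- *moderate* if, for every $c>0$, eventually $|a|\le\eta^{-c}$;
- *appreciable* if $1/a$ is moderate.

A sequence that is not appreciable has a negligible subsequence. We use this dichotomy finitely many times and pass to subsequences without further comment.

A sequence of random variables $Y$ is *null* if $\mathbb E\min(|Y|,1)$ is negligible. Equivalently, $|Y|$ has a negligible bound outside an event of negligible probability. It is *tame* if $\mathbb P(|Y|>\eta^{-c})$ is negligible for every $c>0$.

The definitions, Markov's inequality and Cauchy–Schwarz give the following rules.

- Null variables are tame, and sums and products of tame variables are tame.
- A tame variable times a null variable is null.
- If $\mathbb E|Y|^p$ is moderate for a fixed $p>0$, then $Y$ is tame.
- A null variable with moderate $L^4$ norm has negligible $L^2$ norm.

## B Proofs

### B.1 Proof of Proposition 1

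Both sides of the inequality are continuous in $\psi\in L^2(\nu)\setminus\{0\}$. By conditioning on finitely many Karhunen–Loève coordinates, we may assume that $\nu$ is standard Gaussian on $\mathbb R^d$. Here we use that affine changes of coordinates commute with $\mathsf R$.

Let $\mathcal G$ be the cone of functions $e^q\in L^2(\nu)$, and put
$$
\mathcal D(\psi)=\|\psi^{\otimes3}-\psi^{\otimes3}\circ\mathsf R\|_2,\qquad \omega(\psi)=\operatorname{dist}(\psi,\mathcal G).
$$

**Step 1: a local bound.** We show that, for $\psi\ge0$ of norm one,
$$
\omega(\psi)\le\tfrac18\quad\Longrightarrow\quad\omega(\psi)\le\mathcal D(\psi). \tag{8}
$$

The unit vectors $\varphi\in\mathcal G$ correspond to the nondegenerate Gaussian laws $\varphi^2\nu$. When the parameters of this law leave every compact set of means and positive-definite covariances, the Hellinger affinity $\langle1,\varphi\rangle$ tends to zero. Approximating $\psi$ by bounded functions shows that $\langle\psi,\varphi\rangle$ also tends to zero. Hence $\langle\psi,\varphi\rangle$ attains its maximum $a>0$, and $\omega^2=1-a^2$.

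Let $\varphi$ be a maximizer. Replace $\nu$ by $\varphi^2\nu$ and $\psi$ by $\psi/\varphi$. This preserves $\mathcal D$, because $\varphi^{\otimes3}$ is invariant under $\mathsf R$. The maximizer is now the constant $1$.

Differentiating the overlap with $e^{tq}/\|e^{tq}\|_2$ at $t=0$ shows that $\psi$ is orthogonal to all centered quadratic polynomials. Thus $\psi=a+u$, where $u$ has only Hermite degrees $j\ge3$ and $\|u\|_2=\omega$. Expanding the product gives
$$
\psi^{\otimes3}=a^3+a^2U+B,\qquad U=\sum_{i=1}^3u(x_i),\qquad \|B\|_2^2=3a^2\omega^4+\omega^6\le3\omega^4 .
$$

Every row of $\mathsf R$ has entries $\frac23,\frac23,-\frac13$, and $2(\frac23)^j+(-\frac13)^j\le\frac59$ for $j\ge3$. By (6),
$$
\|U-U\circ\mathsf R\|_2^2=6\sum_{j\ge3}\Big(1-2(\tfrac23)^j-(-\tfrac13)^j\Big)\|u_j\|_2^2\ge\tfrac83\omega^2 .
$$
Consequently $\mathcal D(\psi)\ge(1-\omega^2)\sqrt{8/3}\,\omega-2\sqrt3\,\omega^2$. This is at least $\omega$ when $\omega\le1/8$, which proves (8).

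**Step 2: continuation.** Return to the original $\psi$, and set $e=\mathcal D(\psi)/\|\psi\|_1^3$. If $e\ge1/8$ the proposition is trivial, so assume $e<1/8$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup and $\psi_t=P_t\psi/\|P_t\psi\|_2$. The contraction $P_t^{\otimes3}$ commutes with $\mathsf R$, and $\|P_t\psi\|_2\ge\|\psi\|_1$. Hence $\mathcal D(\psi_t)\le e$ for all $t\ge0$.

By (8), the continuous function $t\mapsto\omega(\psi_t)$ avoids the interval $(e,1/8]$. It tends to zero as $t\to\infty$, because $\psi_t\to1$. Therefore $\omega(\psi_0)\le e$, as required. ∎

### B.2 Proof of Proposition 2

We begin with a quantitative linear independence statement, in the vocabulary of Appendix A.2.

**Lemma 8.** *Let $\nu$ be Gaussian and let $N$ be fixed. Let $q_1,\dots,q_N$ be quadratic polynomials such that $\nu(q_j^2)$ and $\nu(e^{q_j/4})$ are moderate and $\operatorname{Var}_\nu q_j$ is appreciable. If $b$ is moderate and $E=b+\sum_j\pm e^{q_j}$ is null under $\nu$, then $b$ is negligible along a subsequence.*

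*Proof.* Write $\nu=\mathcal N(m,\mathcal K)$. Take independent $\xi,\xi'\sim\mathcal N(0,\mathcal K)$ and set
$$
x(\vartheta)=m+\xi\cos\vartheta+\xi'\sin\vartheta .
$$
Each $x(\vartheta)$ has law $\nu$, and $x(0),x(\pi/2)$ are independent. By Markov's inequality, (7) and a union bound, there are a constant $A=A(N)$ and a realization of $(\xi,\xi')$ with two properties:

- The averages of $q_j^2$, $e^{q_j/4}$ and $\min(|E|,1)$ along the curve are at most $A$ times their $\nu$-expectations.
- $|q_j(x(0))-q_j(x(\pi/2))|\ge A^{-1}(\operatorname{Var}_\nu q_j)^{1/2}$ for all $j$.

Fix this realization, and let $\vartheta$ be uniform on the circle. Each $q_j$ is now a trigonometric polynomial of degree at most two with moderate coefficients. Its derivative has an appreciable coefficient along a subsequence. Moreover, $e^{q_j}$ is tame and $E$ is null.

We prove the following claim by induction on $N$. *If $P_0,\dots,P_N$ are real trigonometric polynomials of bounded degree with moderate coefficients, and $E=P_0+\sum_{j=1}^NP_je^{q_j}$ is null, then the coefficients of $P_0$ are negligible along a subsequence.*

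For $N=0$, the polynomial $P_0$ is null and has moderate supremum. Its $L^2$ norm is therefore negligible.

For $N\ge1$, first note that $E'$ is null. Indeed, suppose $\mathbb E\min(|E|,1)\le\eta^c$ and put $e=\eta^{c/2}$. The quotient $(E(\vartheta+e)-E(\vartheta))/e$ is null. Eventually $e\|q_j'\|_\infty\le1$, so Taylor's formula bounds its difference from $E'(\vartheta)$ by $e\,(1+\sum_je^{q_j(\vartheta)})$ times a moderate number. This bound is null.

If all coefficients of $P_N$ are negligible, delete its term and apply the induction hypothesis. Otherwise consider the null function
$$
P_NE'-(P_N'+P_Nq_N')E .
$$
It has the required form, and the term in $e^{q_N}$ cancels. By induction, its polynomial term
$$
\tilde P_0=P_NP_0'-P_N'P_0-P_NP_0\,q_N'
$$
has negligible coefficients.

Pass to a subsequence on which each complex Fourier coefficient of $P_0$, $P_N$ and $q_N'$ is negligible or appreciable. Suppose $P_0$ has an appreciable coefficient. Let $d_0,d_N\ge0$ and $d\ge1$ be the largest frequencies with an appreciable coefficient in $P_0$, $P_N$ and $q_N'$, respectively. The coefficient of $\tilde P_0$ at frequency $d_0+d_N+d$ is a product of three appreciable numbers, plus a negligible number. This contradiction proves the claim, and the lemma is the case $P_0=b$. ∎

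Suppose now that Proposition 2 is false. For each $i$ there is then an instance, with $\eta=\eta_i$, in which the left side of (4) exceeds $i\eta_i^{1/i}$ for every $T$. That side is at most $2$, so $\eta_i\to0$. It suffices to find matrices $T$ that make it negligible along a subsequence.

By scaling, (2) holds with a negligible error for every nonnegative $\Psi$ with moderate supremum and Lipschitz constant. Call $k$ *active* if $\pi_k$ is appreciable. For all other $k$, both $\pi_k$ and $Qg_k$ are negligible.

**Step 1: the form of the ratios.** Fix an active $k$ and work under $\nu_k$. Put $\rho_j=h_j/g_k\le1/g_k$. Applying (2) to $a^{-1}\min\{1,(2-ag_k)_+\}$ gives
$$
\nu_k(1/g_k\ge a)\le\frac{2/a+a\eta}{\pi_k}\le\frac3{\pi_ka},\qquad1\le a\le\eta^{-1/2}. \tag{9}
$$
Thus $1/g_k$ and all $\rho_j$ are tame.

Let $\psi=\min(\rho_j,\eta^{-1/2})^{1/8}$. By (9), $\psi^8=\rho_j$ outside an event of negligible probability, and $\nu_k(\psi^4)\le1+3/\pi_k$ is moderate. With $Y=\rho_j^{\otimes3}$ we have $\phi_{jk}=Y/(1+Y)$, so
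$$
Y-Y\circ\mathsf R=(1+Y)(1+Y\circ\mathsf R)(\phi_{jk}-\phi_{jk}\circ\mathsf R).
$$
This is null under $\nu_k^{\otimes3}$ by (3). Hence $\psi^{\otimes3}-\psi^{\otimes3}\circ\mathsf R$ is null. Its $L^4$ norm is moderate, so its $L^2$ norm is negligible.

If $\|\psi\|_1$ is negligible, then $\rho_j$ is null. Otherwise $\|\psi\|_1$ is appreciable, and Proposition 1 gives a quadratic polynomial $q_j$ with $\|\psi-e^{q_j/8}\|_2$ negligible. Then $\nu_k(e^{q_j/4})$ is moderate and $\rho_j-e^{q_j}$ is null.

Two degenerate cases remain.

- Suppose $\|q_j\|_2\ge\eta^{-c}$ for some $c>0$. By (7), $|q_j|\ge\eta^{-c/2}$ outside an event of negligible probability. Since $e^{q_j}$ is tame, it must be null.
- Suppose $\operatorname{Var}q_j$ is negligible. Then $e^{q_j}-e^{\nu_kq_j}$ is null, and the constant $e^{\nu_kq_j}$ is moderate.

We can therefore assign each $j\in[2K]$ one of two types at $k$:

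- *Flat:* $\rho_j-b_{jk}$ is null for a moderate constant $b_{jk}\ge0$. We take this constant to be either zero or appreciable, with $b_{kk}=1$.
- *Curved:* $\rho_j-e^{q_j}$ is null, where $q_j$ satisfies the hypotheses of Lemma 8. We then set $b_{jk}=0$.

Write $u\approx u'$ when $Q|u-u'|$ is negligible. Applying (2) to $|h_j-b_{jk}g_k|$ shows that
$$
g_k(h_j-b_{jk}g_k)\approx0\qquad\text{if $j$ is flat at $k$.} \tag{10}
$$

**Step 2: the flat terms balance.** Put
$$
S_k=\sum_{j\le K}b_{jk}\ge1,\qquad S_k'=\sum_{l\le K}b_{K+l,k}.
$$
The coordinates of $g$ and of $g'$ sum to one, so $\sum_{j\le K}\rho_j=\sum_{j>K}\rho_j$. Lemma 8 shows that $S_k-S_k'$ is negligible.

**Step 3: proportionality on an overlap extends everywhere.** Let $j,k\in[K]$, and let $b>0$ be moderate and appreciable. We claim that
$$
Q(g_jg_k)\text{ appreciable and }g_jg_k(g_j-bg_k)\approx0
\quad\Longrightarrow\quad
g_j\approx bg_k\text{ and }b_{jk}-b\text{ negligible}. \tag{11}
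$$

Assume the left side. By (2), both indices are active, $a=\nu_k(g_j)/2$ is appreciable, and $g_j(g_j-bg_k)$ is null under $\nu_k$. Multiplying by $1/g_k$ shows that $g_j(\rho_j-b)$ is null. The event $\{g_j\ge a\}$ has $\nu_k$-probability at least $a$. Hence $|\rho_j-b|$ has a negligible bound on an event of appreciable probability.

If $j$ were curved at $k$, the same would hold for $|q_j-\log b|$. This contradicts (7), since $\|q_j-\log b\|_2^2\ge\operatorname{Var}q_j$ is appreciable. So $j$ is flat at $k$, and $b_{jk}-b$ is negligible.

By (10), $g_k(g_j-bg_k)\approx0$. Exchanging $j,k$ and replacing $b$ by $1/b$ gives $g_j(g_j-bg_k)\approx0$. Therefore $(g_j-bg_k)^2\approx0$, which proves (11).

**Step 4: the stochastic matrix.** For active indices, write $j\sim k$ if $g_j\approx bg_k$ for some moderate and appreciable $b>0$. This is an equivalence relation. If $j\sim k$, the hypotheses of (11) hold, because $Q(g_k^2)\ge(Qg_k)^2$. Thus $g_j\approx b_{jk}g_k$.

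Choose a set $\mathcal R$ of representatives. For $j\sim k\in\mathcal R$, define $T_{lj}=b_{K+l,k}/S_k'$. For inactive $j$, take any stochastic column.

Fix $l$, and put $u_k=b_{K+l,k}g_k$ and $U=\sum_{k\in\mathcal R}u_k$. By Step 2,
$$
\sum_jT_{lj}g_j\approx\sum_{k\in\mathcal R}\frac{\sum_{j\sim k}b_{jk}}{S_k'}\,u_k\le\sum_{k\in\mathcal R}\frac{S_k}{S_k'}\,u_k\approx U. \tag{12}
$$
By (10), $u_k(g_l'-u_k)\approx0$ for every $k\in\mathcal R$. It follows that $u_ju_k(u_j-u_k)\approx0$.

For distinct $j,k\in\mathcal R$ we have $u_ju_k\approx0$. This is immediate if one of the two constants vanishes. Otherwise $Q(g_jg_k)$ must be negligible, since (11) would give $j\sim k$. Consequently
$$
(U-g_l')_+^2\le|U(U-g_l')|=\Big|\sum_{k}u_k(u_k-g_l')+\sum_{j\ne k}u_ju_k\Big|\approx0 .
$$
Together with (12), this gives $(\sum_jT_{lj}g_j-g_l')_+\approx0$ for every $l$. These differences sum to zero over $l$, so their negative parts also have negligible mean. The left side of (4) is therefore negligible, which is the desired contradiction. ∎

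### B.3 Proof of Proposition 3

**Step 1: a compact set of laws.** Let $\mathbb A$ be the countable set of finitely supported rational sequences with sum one. Consider the compact metrizable space
$$
\Omega=([0,1]^D)^{\mathbb A}\times[K]^{\mathbb N},
$$
with coordinates $(F,Z)$. A mixture and a function $f$ induce a law on $\Omega$ through an infinite labeled sample, with
$$
F(a)=f\Big(\sum_ia_iX_i\Big).
$$
We call these the *mixture laws*.

For $I\subset\mathbb N$, let $F_I$ be the restriction of $F$ to sequences supported in $I$. Let $e_i$ be the $i$th unit sequence, and put $y_i=(1,F(e_i))$. We define $\hat v(z)$ on $\Omega$ using $y_i$ in place of $(1,f(X_i))$.

Finite permutations of indices act continuously on $\Omega$. So does the reflection of any three indices, through $F\mapsto(F(\mathsf Ra))_a$. Let $\mathcal M$ be the set of probability laws on $\Omega$ such that:

- the law is invariant under finite permutations;
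- for any three distinct indices, its restriction to the event that their labels agree is invariant under their reflection.

The set $\mathcal M$ is convex and weakly compact. It contains every mixture law, whatever $\mathcal X$, $\theta$ and $f$ may be.

**Step 2: rules and losses.** Put $r=\lfloor\sqrt{n/3}\rfloor$. A *rule* consists of

- integers $t\in(r,2r]$ and $s\in(2r,2r+r^2]$, so that $t<s\le n$;
- a probability kernel $p(\cdot\mid F_{[s]})$ on $[K]^t$;
- a map $g(F_{[s+1]},z)\in\Delta^{K-1}$ with positive coordinates, defined for $z\in[K]^t$.

We require $p$ and $g$ to be continuous functions of finitely many coordinates. The rule outputs $Z'\sim p(\cdot\mid F_{[s]})$. The map $g$ and the indices $s+1,s+2,s+3$ are used only in the analysis. From now on $\mathsf R$ acts on these three indices.

For $i=1,2,3$, rename index $s+i$ as $s+1$ and set
$$
g^i=g(F_{[s]\cup\{s+i\}},Z_{[t]}),\qquad g'^{\,i}=g(F_{[s]\cup\{s+i\}},Z'),\qquad h^i=(g^i,g'^{\,i}).
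$$
Also set
$$
w^i=(h^i,F(e_{s+i})),\qquad\zeta_k^i=\mathbf 1\{Z_{s+i}=k\},\qquad H_j=h_j^1h_j^2h_j^3,\qquad\phi_{jk}=\frac{H_j}{H_j+H_k}.
$$
For a rule and a law in $\mathcal M$, define
$$
\begin{aligned}
L_1&=\sum_{j,k}\mathbb E\big[\zeta_k^1\zeta_k^2\zeta_k^3\,|\phi_{jk}-\phi_{jk}\circ\mathsf R|\big],\\
L_2&=\sum_k\mathbb E\big[(\zeta_k^1-g_k^1)(\zeta_k^2-g_k^2)\,e^{-|w^1-w^2|}\big],\\
L_3&=\sum_k\mathbb E\big\langle g_k'^{\,1}y_{s+1}-\hat v_k(Z'),\ g_k'^{\,2}y_{s+2}-\hat v_k(Z')\big\rangle,\\
L_4&=\mathbb E\big[V(\hat v(Z_{[t]}))-V(\hat v(Z'))\big].
\end{aligned}
$$
After summing over $Z'$, each loss is the integral of a continuous function on $\Omega$. For a fixed rule, it is therefore continuous and affine on $\mathcal M$.

**Step 3: every law has a rule with $L_1,\dots,L_4\le Cr^{-1/2}$.** Fix a law in $\mathcal M$. Write $\operatorname{Ent}$ for Shannon entropy, and for $t\le s$ put
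$$
J(t,s)=\operatorname{Ent}(Z_{s+1}\mid F_{[s+1]},Z_{[t]})\in[0,\log K].
$$
By permutation invariance, $J$ is nonincreasing in each argument. Consider
$$
\begin{aligned}
I_1&=\operatorname{Ent}(Z_{[t]}\mid F_{[s]})-\operatorname{Ent}(Z_{[t]}\mid F_{[s+3]}),\\
I_2&=3J(t,s)-\operatorname{Ent}(Z_{s+1},Z_{s+2},Z_{s+3}\mid F_{[s+3]},Z_{[t]}).
\end{aligned}
$$
By the chain rule, the last entropy equals $\sum_{i=0}^2J(t+i,s+2)$. Hence
$$
I_2\le3\big(J(t,s)-J(t,s+2)\big)+3\big(J(t,s+2)-J(t+2,s+2)\big).
$$
Average over the permitted pairs $(t,s)$. Telescoping bounds the average of $I_1$ by $6\log K/r$ and that of $I_2$ by $12\log K/r$. Fix a pair with $I_1+I_2\le18\log K/r$.

Let $p$ be the conditional law of $Z_{[t]}$ given $F_{[s]}$. Let $g$ be the conditional law of $Z_{s+1}$ given $(F_{[s+1]},Z_{[t]})$. Then $I_1$ and $I_2$ are the relative entropies associated with the following two replacements. By Pinsker's inequality, each replacement costs at most $Cr^{-1/2}$ in total variation.

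- **(a)** Replace $(F_{[s+3]},Z_{[t]})$ by $(F_{[s+3]},Z')$.
- **(b)** Given $(F_{[s+3]},Z_{[t]})$, replace $Z_{s+1},Z_{s+2},Z_{s+3}$ by independent draws from $g^1,g^2,g^3$.

Approximate $p$ and $g$ in $L^1$ by continuous functions of finitely many coordinates with values in the open simplices. This gives a rule for which the same bounds hold with a larger $C$. Appending a further draw from $p(\cdot\mid F_{[s]})$ does not increase either distance.

Now (a) bounds $L_4$. Replacement (b) makes $L_2$ vanish, so it bounds $L_2$.

For $L_3$, apply (a) and then (b). Put $U_i=\mathbf 1\{Z_i=k\}y_i$ and $\bar U=t^{-1}\sum_{i\le t}U_i$. By exchangeability, the $k$th term becomes
$$
\mathbb E\langle U_{s+1}-\bar U,U_{s+2}-\bar U\rangle=\frac{\mathbb E|U_1|^2-\mathbb E\langle U_1,U_2\rangle}{t}\le\frac{1+D}{r}.
$$

For $L_1$, work with measures on triples $(F_{[s+3]},z,z')$, and write $\simeq$ for equality up to $Cr^{-1/2}$ in total variation. Let $\mathsf P$ be the law in which $F_{[s+3]}$ has its given distribution and $z,z'$ are independent draws from $p(\cdot\mid F_{[s]})$. For $k\le K$, let $\mathsf M_k$ be the law of $(F_{[s+3]},Z_{[t]},Z')$ restricted to $\{\zeta_k^1\zeta_k^2\zeta_k^3=1\}$.

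The reflection fixes $F_{[s]}$, so $\mathsf M_k$ is $\mathsf R$-invariant. By (a) and (b), $\mathsf M_k\simeq H_k\mathsf P$. Exchanging $z$ and $z'$ preserves $\mathsf P$ and commutes with $\mathsf R$. It therefore produces an $\mathsf R$-invariant measure $\mathsf M_{K+k}\simeq H_{K+k}\mathsf P$. For all $j,k$ we obtain
$$
\phi_{jk}(\mathsf M_j+\mathsf M_k)\simeq\mathsf M_j,\qquad\text{and hence}\qquad(\phi_{jk}\circ\mathsf R)(\mathsf M_j+\mathsf M_k)\simeq\mathsf M_j .
$$
Subtracting gives $\int|\phi_{jk}-\phi_{jk}\circ\mathsf R|\,d\mathsf M_k\le Cr^{-1/2}$, which bounds $L_1$.

**Step 4: one randomized rule for all laws.** Put $L=r^{1/4}(L_1+L_2+L_3)+L_4$. By Step 3, every law in $\mathcal M$ has a rule with $L<b:=Cr^{-1/4}$. By compactness, finitely many rules suffice, say $N$.

Their losses map $\mathcal M$ onto a compact convex subset of $\mathbb R^N$ that is disjoint from $[b,\infty)^N$. A separating hyperplane gives a probability distribution on these rules whose average loss is below $b$ on all of $\mathcal M$. This is the randomized rule of the proposition. It depends only on $(K,D,n)$.

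**Step 5: the error under a mixture law.** Condition on the selected rule and on $(X_1,\dots,X_s,Z_{[t]},Z')$. There are then soft labelings $g,g'$ on $\mathcal X$ with $g^i=g(X_{s+i})$ and $g'^{\,i}=g'(X_{s+i})$. The three new labeled observations remain independent, and reflecting the array amounts to reflecting these observations.

Write $y=(1,f)$. Let $\mu_k$ be the image of the signed measure $\pi_k\nu_k-g_kQ$ under $(g,g',f)$. The conditional values of the first three losses are
$$
\sum_{j,k}\pi_k^3\int|\phi_{jk}-\phi_{jk}\circ\mathsf R|\,d\nu_k^{\otimes3},\qquad
\sum_k\iint e^{-|w-w'|}\,d\mu_k\,d\mu_k,\qquad
\sum_k|Q(g_k'y)-\hat v_k(Z')|^2 .
$$
All three are nonnegative and bounded. Call their sum $e$. Since $L_4\ge-D$, Step 4 gives
$$
\mathbb Ee\le Cr^{-1/4},\qquad\mathbb E\big[V(\hat v(Z_{[t]}))-V(\hat v(Z'))\big]\le Cr^{-1/4}. \tag{13}
$$

The second conditional loss controls Lipschitz test functions. Put $d=2K+D$. The Fourier transform of $e^{-|w|}$ on $\mathbb R^d$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$. Thus $\mu_k$ has norm at most $C\sqrt e$ in the Sobolev space $H^{-(d+1)/2}$.

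Extend a 1-Lipschitz $\Psi:[0,1]^d\to[0,1]$ to a Lipschitz function supported in a fixed cube, and mollify it at scale $a\le1$. This gives $|\mu_k\Psi|\le Ca+Ca^{-d}\sqrt e$. Optimizing in $a$ yields
$$
|\mu_k\Psi|\le Ce^{c}. \tag{14}
$$

Thus (2) and (3) hold with $\eta=Ce^c$, and Proposition 2 provides a stochastic matrix $T$. If $e=0$, let $\eta\downarrow0$ and use compactness of the set of stochastic matrices.

Put $v_k=\pi_k\nu_ky$, so that $G(v)=G_\theta^f$, and let $(Tv)_l=\sum_kT_{lk}v_k$. Use in turn the third conditional loss, (4) and (14) to compare
$$
\hat v_l(Z'),\qquad Q(g_l'y),\qquad\sum_kT_{lk}Q(g_ky),\qquad(Tv)_l .
$$
This gives
$$
\sum_l|\hat v_l(Z')-(Tv)_l|\le Ce^c. \tag{15}
$$

Both $V$ and $v\mapsto G(v)$ are Lipschitz, the latter in $W_1$. For $V$, the gradient of $(p,w)\mapsto|w|^2/p$ is bounded on the convex cone $\{w\in p[0,1]^D\}$. For $G$, couple mass $\min(p_k,p_k')$ between corresponding atoms and use
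$$
\min(p,p')\|u-u'\|_\infty\le\|pu-p'u'\|_\infty+|p-p'| .
$$

Finally, draw $k\sim\pi$, draw $l$ from the $k$th column of $T$, and let $U=\nu_kf$. Then $U$ has law $G(v)$ and $\mathbb E[U\mid l]$ has law $G(Tv)$. By (15),
$$
W_1\big(G(v),G(Tv)\big)^2\le\mathbb E\big|U-\mathbb E[U\mid l]\big|^2=V(v)-V(Tv)\le V(v)-V(\hat v(Z'))+Ce^c .
$$
Using (15) once more,
$$
W_1\big(G(v),G(\hat v(Z'))\big)\le Ce^c+\big(V(v)-V(\hat v(Z'))+Ce^c\big)^{1/2}.
$$
Since $\hat v(Z_{[t]})$ averages $t>r$ bounded independent vectors with mean $v$, we have $\mathbb E|V(v)-V(\hat v(Z_{[t]}))|\le Cr^{-1/2}$. We may take $c\le1$. Taking expectations, Jensen's inequality and (13) give the bound $Cr^{-c}\le Cn^{-c/2}$. ∎

### B.4 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Put
$$
D=K^2,\qquad x=\varepsilon+\frac{\log(|\mathcal F|/\beta)}n,\qquad b=\Big\lfloor\frac1{64Dx}\Big\rfloor\le n .
$$
If $b<3$, then (5) is trivial for large $C$. Otherwise form $B=\lfloor n/b\rfloor\ge32Dnx$ disjoint blocks of size $b$. For each tuple $f\in\mathcal F^D$, apply Proposition 3 to every block with independent randomness.

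First consider the sample before contamination. By Markov's inequality, each block estimate is within $a:=4Cb^{-c}$ of $G_\theta^f$ with probability at least $3/4$. By Hoeffding's inequality, more than $3B/8$ blocks fail with probability at most
$$
e^{-B/32}\le(\beta/|\mathcal F|)^D .
$$
Contamination affects at most $\varepsilon n\le B/32$ blocks. Hence, with probability at least $1-\beta$, every tuple has a strict majority of estimates within $a$ of its target.

Enumerate the measures on $[0,1]^{\mathcal F}$ with $K$ atoms, counted with repetition, whose weights and coordinates are rational. In the equal-weight case, use only weights $1/K$. Let $\hat G$ be the first one whose marginal on each tuple is within $2a$ of a strict majority of the corresponding estimates. If none exists, choose $\hat G$ arbitrarily.

On the event above, such a measure exists, because $G_\theta^{\mathcal F}$ can be approximated by measures in the list. Two strict majorities intersect, so each $D$-dimensional marginal of $\hat G$ is within $3a$ of the true one.

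For each pair consisting of a true and an estimated atom, choose a coordinate at which their maximum-norm distance is attained. These $K^2=D$ coordinates preserve the whole transport cost matrix. Therefore $W_1(\hat G,G_\theta^{\mathcal F})\le3a\le Cx^c$. ∎

*Proof of Corollary 5.* In case 1, some optimal coupling is a permutation by Birkhoff's theorem, which gives the claim.

In case 2, the left side is at most $2$, so we may assume $\varrho<\alpha\tau/2$. Each true atom $u_k=(\nu_kf)_f$ then has an estimated atom $\hat u_{\sigma(k)}$ within distance $\varrho/\alpha<\tau/2$. These atoms are distinct, so $\sigma$ is a permutation. All other pairs are at distance greater than $\tau/2$.

An optimal coupling therefore gives the unmatched pairs total mass at most $2\varrho/\tau$. The sum to be bounded is at most the transport cost of the matched pairs plus twice this mass. This is at most $\varrho+4\varrho/\tau\le5\varrho/(\alpha\tau)$. ∎

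### B.5 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Run the learner on the first $n$ observations with each of the $K^n$ possible labelings. The resulting list contains $\chi_n$, the predictor trained on the true labels. Let $\mathcal F$ consist of the functions $\ell(\chi(\cdot),k)$, for $\chi$ in the list and $k\in[K]$.

In setting 2 we add functions that separate the components. For $k\ne l$, put $w(x)=\int\kappa(x,\cdot)\,d(\nu_k-\nu_l)\in[-1,1]$. Then
$$
\tau^2\le\mathrm{MMD}^2_\kappa(\nu_k,\nu_l)=\nu_kw-\nu_lw\le Q|w|/\alpha .
$$
Hence $Q(|w|\ge\tau')\ge\tau'$, where $\tau'=\alpha\tau^2/2$. Draw $n_0=\lceil\log(4K^2/\delta)/\tau'\rceil$ further observations and add the functions $\kappa(X_i,\cdot)$ to $\mathcal F$. With probability at least $1-\delta/4$, they separate every pair of components by $\tau'$. In setting 1, put $n_0=0$.

Condition on $\mathcal F$, which has at most $K^{n+1}+n_0$ elements. Apply Corollary 5 to a fresh sample, with $\varepsilon=0$ and $\beta=\delta/4$. The stated sample sizes suffice to make $A\varrho\le\delta/4$. On the success event,
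$$
\hat R(\chi)=\min_\sigma\sum_k\hat\pi_k\,\hat u_k\big(\ell(\chi(\cdot),\sigma(k))\big)
$$
is within $\delta/4$ of $R_\theta(\chi)$ for every $\chi$ in the list. Its minimizer $\hat\chi$ then satisfies $R_\theta(\hat\chi)\le R_\theta(\chi_n)+\delta/2$. The failure events contribute at most $\delta/2$ to the expectation. ∎

*Proof of Corollary 7.* Take $\mathcal Y=\Delta^{K-1}$ and $\ell(p,k)=\frac12|p-e_k|^2$, where $e_k$ is the $k$th vertex of the simplex. Then
$$
R_\theta(\chi)=R_\theta(\gamma)+\tfrac12\min_\sigma\sum_k\|\chi_{\sigma(k)}-\gamma_k\|_{L^2(Q)}^2 .
$$
Enumerate the simple functions with rational values in $\Delta^{K-1}$ over a countable algebra that generates the Borel sets. They approximate $\gamma$ in $L^2(Q)$ for every $Q$. By Hoeffding's inequality, empirical risk minimization over the first $n$ of them is a supervised learner with $\mathbb ER_\theta(\chi_n)\to R_\theta(\gamma)$.

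Apply setting 2 of Theorem 6 with $\alpha=\tau=\delta=1/n$, where $n$ is the largest value that the available $N$ observations permit. Use the Gaussian radial kernel, which is characteristic on separable Hilbert spaces (see [1, Section 2]). Every fixed mixture with positive weights and distinct components satisfies the hypotheses for large $N$. The displayed identity completes the proof. ∎
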